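# Competitive Charging Station Pricing with Two Operators: Generic Uniqueness and Exact Existence Conditions for Pure Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies pure-strategy price equilibria between two charging operators. Each operator has a constant unit cost and posts one price from an interval, and every plug-in electric vehicle (PEV) must charge. For two stations on a line, Yuan, Huang and Zhang proved existence and uniqueness under three conditions on the best responses. We show that uniqueness, apart from ties at a price bound, needs no condition on the shape of demand. In a congested road network with any number of stations, two distinct equilibria with positive operating profits must agree in one operator's price, and that price must be its floor or its cap. So there is at most one such equilibrium unless a unit cost lies in a countable set. In the original line model, every equilibrium has positive operating profits. The exception does occur, and the uniqueness of an interior equilibrium fails for three operators. When the costs are not exceptional and both operators sell at their floor prices, we reduce the game to a monotone scalar problem. This yields a necessary and sufficient condition for existence. It also yields a bisection method that, with exact evaluations, converges to the equilibrium or certifies that there is none. Finally, an equilibrium exists for all costs and all operator-specific price intervals if and only if the reciprocals of both market shares are convex in the price difference.

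## I. Introduction

Public charging for PEVs is increasingly sold by competing operators. A driver who compares their stations weighs the posted price against the detour and the likely queue. The queue depends on what other drivers do, so the demand facing an operator is itself the outcome of a game. This demand can have kinks, and it flattens out when the rival nears its capacity. Profit is therefore often not quasi-concave in price.

Yuan, Huang and Zhang [1] modeled such a market as a two-stage game, with two M/G/k stations on a line. Their main result on pricing, [1, Theorem 6], gives a pure equilibrium in a price region $[a,b]$ under two conditions: 1) both best responses $\mathcal B_i$ are increasing there, and 2) their composition moves the endpoints of the region inward. It gives uniqueness if, in addition, 3) the offsets $\mathcal B_i(p_j)-p_j$ are strictly decreasing. They observe that these conditions are not necessary, and that the first is sometimes hard to meet in simulations. Two questions remain:

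- Which conditions does uniqueness really need?
- Exactly when does a pure pricing equilibrium exist, and how can it be found when best responses jump?

We address both questions for two operators in a general road network. The only structure used for uniqueness is that total demand is fixed and that its division depends on the price difference. The paper makes three contributions.

- *Uniqueness without shape conditions.* For an arbitrary market share function, there is at most one pure equilibrium with positive operating profits, except when one operator has two best responses to its rival's floor or cap. This happens for only countably many values of that operator's cost (Theorem 2). The result covers all nine capacity scenarios of [1].
- *Exact conditions for existence.* If the costs are not exceptional and both operators sell at their floor prices, an equilibrium exists exactly when one monotone scalar map does not jump over zero (Theorem 3). An interior equilibrium is given by a formula in the share function and the costs (Theorem 4). The convexity condition of Caplin and Nalebuff [8] is necessary, as well as sufficient, for existence at all costs and all operator-specific price intervals (Theorem 5).
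- *An algorithm for discontinuous best responses.* Under the assumptions used for the scalar criterion, and with exact evaluations, bisection halves the error bound at each step. If no pure equilibrium exists, it proves this in finitely many steps (Theorem 6).

Section II reviews earlier work, and Section III sets up the model. Sections IV and V treat Stages II and I. Section VI gives the algorithm, Section VII solves examples exactly, and Section VIII concludes. The proofs are in the appendices.

## II. Related Work

### A. Pricing of charging stations and congested services

Lee *et al.* [2] analyzed competing charging stations as a supermodular game in which drivers do not affect one another. Yan *et al.* [3] proved existence and uniqueness for battery swapping stations. They used an attraction model of demand that makes the game diagonally strictly concave.

Acemoglu and Ozdaglar [4] studied price competition between congested parallel links. The closest result with fixed demand and price caps is due to Harks, Schröder and Vermeulen [5]. For any number of links with affine latencies they proved existence, and they proved uniqueness when all links are used at zero prices. They also showed that existence can fail for nonlinear latencies, and that three links can have many equilibria in which one firm sells nothing.

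For the drivers' game, we use the potential method of Beckmann *et al.* [6]. A spatial version with queues was studied by Crippa *et al.* [7].

### B. Hotelling game model

Caplin and Nalebuff [8] obtained existence from the convexity of reciprocal demand. Uniqueness in an asymmetric duopoly is usually derived from log-concavity [8], [9], or from supermodularity with a dominant diagonal [10]. With linear travel costs a pure equilibrium may not exist, as shown by d'Aspremont *et al.* [11]. Ahlin and Ahlin [12] showed that congestion can restore it.

Armstrong and Zhou [13] described the taste distributions that support a given price pair. They used two hyperbolic bounds, together with the fact that equilibrium shares are proportional to margins. We use both ideas. The tangency of the bounds forces demand to be differentiable at an interior equilibrium, a point also made in [14]. Our Lemma 1 is a monotone comparative statics argument in the style of Topkis [15]. Our Lemma 4 adapts the undercutting argument for captive customers in Varian's model [16].

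### C. Summary

The uniqueness results above for asymmetric firms restrict the shape of demand or of the best responses. Theorem 2 restricts neither, and we know of no earlier result of this kind. Its cost is the restriction to two operators and fixed total demand. Likewise, the existence conditions in [1] and [8] were given as sufficient conditions, whereas Theorems 3 and 5 are equivalences.

## III. Problem Formulation and Game Model

Two operators own finitely many stations in a road network. In Stage I, each operator $i\in\{1,2\}$ posts one price $p_i$ for all its stations. In Stage II, the PEVs choose routes and stations. Throughout, $j$ denotes the rival of $i$.

### A. PEV Station Selection Game in Stage II

- *Players:* A population of infinitesimal PEVs, described by a probability space $(\Omega,\nu)$.
- *Strategies:* There are finitely many options $o$. Each consists of some road segments and one station, whose owner is $i(o)$. Every PEV $\omega$ has a nonempty set of available options, depending measurably on $\omega$, and may randomize over it.
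- *Costs:* Let $f_e$ be the fraction of PEVs using the segment or station $e$. In price units, option $o$ costs

$$C_o(\omega)=a_o(\omega)+\sum_{e\in o}w_e(f_e)+p_{i(o)}. \tag{1}$$

The access costs $a_o$ are bounded and measurable. Each delay $w_e:[0,\kappa_e)\to[0,\infty)$ is continuous and nondecreasing, and it is strictly increasing if $e$ is a station. If the capacity $\kappa_e$ is at most $1$, we require $\int_0^{\kappa_e}w_e=\infty$. We assume that some assignment keeps every load below capacity.

The model of [1], which we call the *line model*, is a special case. PEVs arise uniformly on $[-L,L]$ at rate $\lambda$ per unit length, and each needs energy $d$. The stations lie at $-L<x_1<x_2<L$. Station $i$ has $k_i$ ports, service rate $\mu_i$ and service variance $\sigma_i^2$, with $k_1\mu_1+k_2\mu_2>2L\lambda$. Distance, waiting and payment have positive weights $k_l$, $k_q$ and $k_p$. If station $i$ serves a set of length $a$, and $\rho=a\lambda/\mu_i$, the waiting time used in [1] can be written as

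$$q_i(a)=\frac{\mu_i(\sigma_i^2+\mu_i^{-2})}{2}\Big[(k_i-1)!\,(k_i-\rho)^2\sum_{n=0}^{k_i-1}\frac{\rho^{\,n-k_i}}{n!}+k_i-\rho\Big]^{-1},\qquad q_i(0)=0.$$

This function has a positive derivative for $0<\rho<k_i$ and a simple pole at $\rho=k_i$. Dividing all costs by $k_pd$ gives the form (1).

### B. Charging Station Pricing Game in Stage I

Write $\Delta=p_2-p_1$. Section IV shows that operator 1 obtains a share $y=F(\Delta)$, so operator 2 obtains $z=1-y$. We also write $D_i(p_i,p_j)$ for the share of operator $i$.

- *Players:* The two operators, with unit costs $c_i$.
- *Strategies:* Prices $p_i\in I_i=[\underline p_i,\overline p_i]$, where $c_i\le\underline p_i<\overline p_i<\infty$. In the line model, $I_1=I_2=[p_{\min},p_{\max}]$.
- *Payoffs:* The operating profits $Q_1=m_1y$ and $Q_2=m_2z$, where $m_i=p_i-c_i$ is the margin.

Market size and fixed costs do not affect the equilibria and are omitted. Let $\mathcal B_i(p_j)$ be the *set* of best responses to $p_j$. An *NE* always means a pure Nash equilibrium of this game. An NE is *active* if $Q_1,Q_2>0$, and *interior* if neither price is an endpoint of its interval.

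Exchanging the operators replaces $F(\Delta)$ by $1-F(-\Delta)$. This is what we mean by "symmetry" in the proofs. Primed quantities belong to a second price pair $p'$.

## IV. PEV Station Selection Game in Stage II

**Definition 1.** An assignment is a *selection equilibrium* if all loads are below capacity and almost every PEV uses only its cheapest available options.

**Theorem 1.** *For every price pair a selection equilibrium exists, and its station loads are unique. The share of operator 1 is a continuous nondecreasing function $F(p_2-p_1)$.*

The argument is standard [6], [7] and is included in Appendix A.

In the line model $F$ has an explicit inverse. Let $[x]_a^b=\min\{b,\max\{a,x\}\}$. For each $y\in[0,1]$ that keeps both stations below capacity, put

$$H(y)=\frac{k_q\big(q_1(2Ly)-q_2(2L(1-y))\big)+k_l\big(2[2Ly-L]_{x_1}^{x_2}-x_1-x_2\big)}{k_pd}. \tag{2}$$

The distance difference $|x-x_1|-|x-x_2|=2[x]_{x_1}^{x_2}-x_1-x_2$ is nondecreasing in $x$. Sending $[-L,2Ly-L]$ to station 1 is therefore a selection equilibrium when $\Delta=H(y)$. Hence $F(H(y))=y$.

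The line model also satisfies $0<F(0)<1$. Indeed, if a station were empty at equal prices, the PEVs on its outer side would prefer it.

## V. Charging Station Pricing Game in Stage I

### A. Two properties of every market

The first property says that a weak form of condition 3) of [1] holds automatically whenever the operator sells.

**Lemma 1.** *Let $F:\mathbb R\to[0,1]$ be arbitrary. Suppose $v<v'$, $b\in\mathcal B_i(v)$ and $b'\in\mathcal B_i(v')$. Then $b'-v'\le b-v$, unless $D_i(b,v)=D_i(b',v')=0$.*

For the second property, note that a price cut by one operator moves demand exactly as an equal price rise by the other does. Define

$$\phi(p)=m_1z-m_2y=m_1-(m_1+m_2)y.$$

**Definition 2.** A pair $p\in I_1\times I_2$ is *balanced* if both of the following hold:

- $\phi(p)\le0$ whenever $p_1>\underline p_1$ and $p_2<\overline p_2$;
- $\phi(p)\ge0$ whenever $p_1<\overline p_1$ and $p_2>\underline p_2$.

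**Lemma 2.** *For arbitrary $F:\mathbb R\to[0,1]$, every NE is balanced.*

### B. Uniqueness

Fix $F$, $I_1$ and $I_2$. Let $N_i$ be the set of costs $c_i$ at which operator $i$ has two distinct best responses, with positive payoff, to some endpoint of $I_j$.

**Theorem 2.** *Let $F:\mathbb R\to[0,1]$ be an arbitrary function.*

1. *If $p\ne p'$ are active NEs, then $p_j=p'_j\in\{\underline p_j,\overline p_j\}$ for some $j$.*
2. *An interior NE is active, and it is the only active NE.*
3. *The sets $N_1$ and $N_2$ are countable. If $c_1\notin N_1$ and $c_2\notin N_2$, there is at most one active NE.*

Appendix B proves the two lemmas and the theorem. Roughly, Lemma 1 prevents both prices from being higher in one NE than in another, and Lemma 2 prevents them from moving in opposite directions.

If prices are restricted only by $p_i\ge c_i$, there is at most one active NE for *every* pair of costs, since two would both be interior NEs under a high cap. The theorem also applies when drivers differ in energy demand and value of time. In that case $y$ is the share of energy, and the Stage II outcome must be selected as a function of $\Delta$.

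Activity is automatic if $F$ is continuous and nondecreasing and

$$0<F(\underline p_2-\underline p_1)<1. \tag{3}$$

Under (3), a price slightly above the floor earns a positive payoff against every rival price, so all best responses have positive payoff. The line model always satisfies (3).

### C. Existence in a given market

From now on $F$ is continuous and nondecreasing, as in Theorem 1. Put $\underline s=\underline p_1+\underline p_2$ and $\overline s=\overline p_1+\overline p_2$.

**Proposition 1.** *For each $s\in[\underline s,\overline s]$ there is exactly one balanced pair $\pi(s)$ with $\pi_1(s)+\pi_2(s)=s$. Both coordinates of $\pi$ are nondecreasing. If $\pi_j(s)=\pi_j(s')$ for some $s\ne s'$, this value is an endpoint of $I_j$.*

In particular, $\|\pi(s)-\pi(s')\|_1=|s-s'|$. Along this curve, define

$$\Theta(s)=\{b_1+b_2-s:\ b_1\in\mathcal B_1(\pi_2(s)),\ b_2\in\mathcal B_2(\pi_1(s))\}.$$

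**Theorem 3.** *Let $F$ be continuous and nondecreasing.*

1. *The NEs are exactly the pairs $\pi(s)$ with $0\in\Theta(s)$.*
2. *Suppose also that (3) holds, $c_1\notin N_1$ and $c_2\notin N_2$. Then every selection from $\Theta$ is nonincreasing. There is a unique $s^*\in[\underline s,\overline s]$ such that $\Theta(s)\subset(0,\infty)$ for $s<s^*$ and $\Theta(s)\subset(-\infty,0)$ for $s>s^*$. An NE exists if and only if $0\in\Theta(s^*)$, and then $\pi(s^*)$ is the only NE.*
3. *Under the assumptions of part 2, an NE exists whenever both best response sets at the single pair $\pi(s^*)$ are points or intervals.*

Both results are proved in Appendix C. In [1], best responses are treated as functions. If they are indeed single-valued, Theorem 3 gives exactly one NE in the line model, without any of the three conditions of [1, Theorem 6].

An interior NE can also be located without computing best responses. Let $\gamma=c_2-c_1$, and label the operators so that $F(\gamma)\le\frac12$. For $x>0$ with $F(\gamma+x)<\frac12$, put

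$$P(x)=\Big(c_1+\frac{xF(\gamma+x)}{1-2F(\gamma+x)},\ \ c_2+\frac{x\,(1-F(\gamma+x))}{1-2F(\gamma+x)}\Big).$$

Let $X$ be the set of such $x$ for which $P(x)\in I_1\times I_2$.

**Theorem 4.** *Let $F$ be continuous and nondecreasing, and let $p$ be an interior NE.*

1. *If $F(\gamma)=\frac12$, then $F'(\gamma)$ exists and is positive, and $m_1=m_2=1/(2F'(\gamma))$.*
2. *If $F(\gamma)<\frac12$, then $p=P(x^*)$, where $x^*$ is the unique global maximizer over $X$ of*

$$\Psi(x)=x^2\big(1-2F(\gamma+x)\big).$$

See Appendix D for the proof. However many solutions the first-order conditions have, only this one can be an interior NE. With equal costs, the theorem also shows that at an interior NE the higher price belongs to the operator who would serve the majority at equal prices. This makes precise an observation of [1] about position advantage.

### D. Existence for all costs and price bounds

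**Theorem 5.** *Let $F$ be continuous and nondecreasing, and let $J=\{\Delta:0<F(\Delta)<1\}$. The following are equivalent.*

1. *An NE exists for all costs and all admissible intervals $I_1,I_2$.*
2. *An NE exists for all costs and every service fee cap $K>0$, that is, with $I_i=[c_i,c_i+K]$.*
3. *The functions $1/F$ and $1/(1-F)$ are convex on $J$.*

The implication from 3 to 1 is the argument of Caplin and Nalebuff [8]. Our contribution is the converse, whose proof relies on Theorem 2.

**Corollary 1.** *Consider the line model, in any capacity scenario.*

1. *If $c_1\notin N_1$ and $c_2\notin N_2$, there is at most one NE. For all costs, an interior NE is the only NE.*
2. *If $k_i\mu_i<2L\lambda$ for some $i$, there is no NE once $p_{\max}$ is large enough, the other parameters being fixed.*
3. *If the common interval is replaced by $I_i=[c_i,c_i+K]$, then some choice of $c_1,c_2,K$ has no NE.*

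Theorem 5 and Corollary 1 are proved in Appendix E. By part 3, the line model never satisfies the convexity condition globally. So existence in that model has to be decided instance by instance, as in Theorem 3.

## VI. Computing the Equilibrium

The search algorithm of [1] is analyzed under all three conditions of its Theorem 6. The following method uses the sign of $\Theta$ instead.

**Algorithm 1.** Start with $[a,b]=[\underline s,\overline s]$ and repeat these steps.

1. Put $s=(a+b)/2$. Compute $\pi(s)$ and any $\theta\in\Theta(s)$.
2. If $\theta=0$, return $\pi(s)$. If $\theta>0$, set $a=s$. If $\theta<0$, set $b=s$.
3. Stop and report "no NE" if, for some $i$,

$$\max_{x\in I_i}Q_i(x,\pi_j(a))>(\pi_i(b)-c_i)\,D_i(\pi_i(a),\pi_j(b)). \tag{4}$$

Here $Q_i(x,v)$ is the payoff of operator $i$ at its own price $x$ and the rival price $v$. Computing $\pi(s)$ is a monotone scalar root search. Each best response is a global maximization in one variable. In the line model, (2) makes the objective piecewise rational in the share.

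**Theorem 6.** *Assume the hypotheses of Theorem 3, part 2, and that all evaluations are exact. If an NE $p^*$ exists, Algorithm 1 never reports "no NE". After $n$ iterations it has either returned $p^*$ or satisfies*

$$\|\pi(a)-p^*\|_1\le2^{-n}(\overline s-\underline s).$$

*If no NE exists, the algorithm reports this after finitely many iterations.*

Appendix F contains the proof.

## VII. Numerical Examples

The first two subsections use the line model with identical one-port stations at $\pm\ell L$, where $0<\ell<1$. Writing $r=2y-1$, formula (2) becomes

$$g(r)=\frac{Ar}{1-r^2/E^2}+B\,[r]_{-\ell}^{\ell},$$

where

$$E=\frac{\mu}{L\lambda}-1,\qquad A=\frac{k_q\mu(\sigma^2+\mu^{-2})(1+E)}{k_pd\,E^2},\qquad B=\frac{2k_lL}{k_pd}.$$

### A. Exact existence thresholds

Let $c_1=c_2=p_{\min}$ and $K=p_{\max}-p_{\min}$. An asymmetric NE and its mirror image would differ in both prices, so every NE is symmetric by Theorem 2.

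From a common margin $m$, moving to the share $(1+r)/2$ pays $(m-g(r))(1+r)/2$. The derivative at $r=0$ forces $m=\min\{K,A+B\}$. For $r>0$:

- a cut to the share $(1+r)/2$ is profitable exactly when $g(r)(1+r)<mr$;
- a feasible rise to the share $(1-r)/2$ is profitable exactly when $g(r)(1-r)>mr$.

*1) MIDDLE-MIDDLE scenario ($E\le\ell$).* No cut is profitable, because $g(r)\ge(A+B)r$. If $K\le A+B$, no rise is feasible. Otherwise $m=A+B$, and the condition for a profitable rise simplifies to $Br^2+Ar>(A+B)E^2$. Let $r_0\in(0,E)$ solve the corresponding equation. The margin needed to reach $r_0$ is $m/(1-r_0)$. Hence an NE exists if and only if

$$K\le\frac{A+B}{1-r_0}.$$

For example, $A=B=1$ and $E=2/7$ give $r_0=1/7$ and $g(r_0)=1/3$, so the threshold is $K=7/3$. At this threshold the unique NE has margin $2$, and the margins $2$ and $7/3$ are both best responses to it. By Lemma 1, best responses to a rival margin $v$ are at least $v+\frac13$ if $v<2$, and at most $v$ if $v>2$. Thus condition 1) of [1] fails on $[p_{\min},p_{\max}]$.

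*2) FULL-FULL scenario ($E>1$), with $K\ge A+B$.* No rise is profitable, because $1-r^2/E^2\ge1-r$. A cut can pay only if $r>\ell$, and any profitable cut is feasible. Rearranging the condition for a cut shows that an NE exists if and only if

$$\frac AB\ \ge\ \max_{\ell\le r\le1}\frac{\big(r-\ell(1+r)\big)(E^2-r^2)}{r^2(E^2+r)}.$$

As $A\to0$ this becomes $\ell\ge\frac12$, the quartile condition of [11].

### B. The exception in Theorem 2 occurs

Take $A=B=1$, $E=2/7$, $\ell=\frac12$, $c_1=3$, $c_2=1$ and $[p_{\min},p_{\max}]=[5,16/3]$. By the computation above, both $5$ and $16/3$ are best responses of operator 1 to the price $5$. Operator 2 has a larger margin, so $5$ is also its best response to $5$.

Against $16/3$, operator 2 earns $(13/3-g(r))(1+r)/2$ for $r\in[0,1/7]$. On this range $g\le1/3$ and $g'\le29/9$. Twice the derivative of the payoff is therefore at least $4-\frac87\cdot\frac{29}9>0$. The best response is $r=1/7$, which is the price $5$. So $(5,5)$ and $(16/3,5)$ are both NEs.

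### C. Three operators

Consider two separate roads, each with PEVs of mass $8$. Operator 2 has a station on both roads. It competes with operator 1 on the first and with operator 3 on the second. Unit costs are zero, and prices lie in $[0,5]$.

A station with load $u$ has delay $u/16$. On each road, the PEV with index $u\in[0,8]$ saves $\min\{u/4,u-2\}-(u-4)/8$ in access cost by choosing operator 2. This saving increases with $u$, so operator $i\in\{1,3\}$ sells $G(p_2-p_i)$, where

$$G(\Delta)=\min\{8,\max\{0,\,2+\Delta,\,4\Delta\}\}.$$

Against $p_2=2$, a price $x$ earns operator $i$ at most $\max\{0,x(4-x),4x(2-x)\}\le4$. Both $x=1$ and $x=2$ earn $4$.

Against the rival prices $1$ and $2$, operator 2 earns at most $x(20-5x)\le20$ for $x\le3$, and at most $x(8-x)\le16$ for $x\ge3$. The price $x=2$ earns $20$.

Thus $(1,2,2)$ and $(2,2,1)$ are distinct interior equilibria in which all three payoffs are positive.

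## VIII. Conclusion

With two operators and fixed total demand, there is at most one pure pricing equilibrium with positive operating profits, apart from ties at a price bound. This holds whatever the roads and queues look like. Existence can fail, and we have characterized it both for a given market and over all costs and price bounds. Our results do not cover mixed equilibria, drivers who may decline to charge, or operators who price each station separately. These are natural next problems.

## Appendix A: Proof of Theorem 1

An assignment is a vector $\chi=(\chi_o)$ of measurable choice probabilities. The assignments form a closed, bounded, convex subset of a product of copies of $L^2(\nu)$, so this set is weakly compact. The loads $f_e(\chi)$ and the share $y(\chi)$ are weakly continuous linear functions. Define

$$V(\chi)=\int\sum_oa_o\chi_o\,d\nu+\sum_e\int_0^{f_e(\chi)}w_e(t)\,dt,$$

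with $V=\infty$ if some load is at or above capacity. By our assumptions, $V$ is convex, weakly lower semicontinuous and somewhere finite. Hence $V-\Delta y$ has a minimizer.

Where $V(\chi)$ is finite, the derivative of $V-\Delta y$ toward another assignment $\chi'$ is $\int\sum_o(\chi'_o-\chi_o)C_o\,d\nu$. It is nonnegative for all $\chi'$ exactly when $\chi$ is a selection equilibrium. By convexity, the selection equilibria are the minimizers. Strict convexity in each station load makes these loads unique, which defines $F(\Delta)$.

Adding the optimality inequalities for $\Delta$ and $\Delta'$ gives $(\Delta'-\Delta)(F(\Delta')-F(\Delta))\ge0$. The minimum value is $1$-Lipschitz in $\Delta$. So if $\Delta_n\to\Delta$, every weak cluster point of minimizers for $\Delta_n$ is a minimizer for $\Delta$. Therefore $F(\Delta_n)\to F(\Delta)$. ∎

## Appendix B: Proofs of Lemmas 1 and 2 and Theorem 2

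### A. Proof of Lemma 1

Put $h=v'-v>0$, and suppose $\delta=(b'-v')-(b-v)>0$. Then $b'=b+h+\delta$, so $b+\delta$ and $b+h$ lie in $I_i$. Write $m=b-c_i$, $D=D_i(b,v)$ and $D'=D_i(b',v')$.

Against $v$, the price $b+\delta$ obtains the share $D'$. Against $v'$, the price $b+h$ obtains the share $D$. Optimality of $b$ and $b'$ gives

$$mD\ge(m+\delta)D',\qquad (m+h+\delta)D'\ge(m+h)D.$$

Adding these yields $D'\ge D$. The first inequality then gives $mD'\ge(m+\delta)D'$. Hence $D'=0$, and so $D=0$. ∎

### B. Proof of Lemma 2

For real numbers with $y+z=1$, expansion gives the identity

$$(m_2+\varepsilon)\big[(m_1-\varepsilon)w-m_1y\big]+(m_1-\varepsilon)\big[(m_2+\varepsilon)(1-w)-m_2z\big]=\varepsilon\,(m_1z-m_2y-\varepsilon). \tag{5}$$

Take $w=F(\Delta+\varepsilon)$. The first bracket is then the gain of operator 1 from cutting its price by $\varepsilon$. The second is the gain of operator 2 from raising its price by $\varepsilon$.

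Let $p$ be an NE with $p_1>\underline p_1$ and $p_2<\overline p_2$. For small $\varepsilon>0$ both deviations are feasible. Both brackets are then nonpositive and both weights are positive, so $\phi(p)\le\varepsilon$. Letting $\varepsilon\to0$ gives $\phi(p)\le0$. The other requirement follows by symmetry. ∎

### C. A comparison of balanced pairs

**Lemma 3.** *Let $F$ be arbitrary. Let $p,p'$ be balanced, with $p_1'<p_1$, $p_2\le p_2'$, $p_2<\overline p_2$ and $p_2'>\underline p_2$. Then $y'<y$.*

*Proof.* Definition 2 gives $\phi(p)\le0\le\phi(p')$. Since $m_1>m_1'\ge0$ and $m_2'>0$,

$$y'\le\frac{m_1'}{m_1'+m_2'}<\frac{m_1}{m_1+m_2'}\le\frac{m_1}{m_1+m_2}\le y.\qquad∎$$

The conditions on the second coordinate hold if $p_2<p_2'$. They also hold if $p_2=p_2'$ lies in the interior of $I_2$.

### D. Proof of Theorem 2

*Part 1.* Let $p\ne p'$ be active NEs that violate the conclusion. After exchanging the operators or the two NEs if necessary, one of the following cases holds.

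*Case 1: $p_1<p_1'$ and $p_2<p_2'$.* Lemma 1 for operator 2 gives $\Delta'\le\Delta$, and for operator 1 it gives $\Delta'\ge\Delta$. So $p'=p+(h,h)$ for some $h>0$, and both NEs have the same shares $y,z$.

Let $0<\varepsilon<h$. Operator 1 can cut its price by $\varepsilon$ at $p'$, and operator 2 can raise its price by $\varepsilon$ at $p$. Both deviations lead to the difference $\Delta+\varepsilon$, and neither is profitable. Apply (5) with the margins $m_1+h$ and $m_2$, and let $\varepsilon\to0$. This gives

$$(m_1+h)z\le m_2y.$$

By symmetry, $(m_2+h)y\le m_1z$. The sum of the two inequalities is $h\le0$, a contradiction.

*Case 2: $p_1'<p_1$, and either $p_2<p_2'$ or $p_2=p_2'$ is interior.* Let $w=F(p_2'-p_1)$. Operator 1 does not gain by moving from $p'$ to the price $p_1$. Operator 2 does not gain by moving from $p$ to the price $p_2'$. Hence

$$m_1'y'\ge m_1w\ge m_1'w,\qquad m_2z\ge m_2'(1-w)\ge m_2(1-w).$$

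By activity, $m_1'$ and $m_2$ are positive. So $y'\ge w\ge y$, which contradicts Lemmas 2 and 3.

*Part 2.* At an interior NE, both margins are positive and $\phi=0$. Thus $y=m_1/(m_1+m_2)\in(0,1)$, and the NE is active. By part 1 there is no other active NE.

*Part 3.* For an endpoint $v$ of $I_j$, the function

$$R_v(c)=\sup_{b\in I_i}(b-c)D_i(b,v)$$

is finite and convex on $\mathbb R$. Each maximizer $b$ gives a subgradient $-D_i(b,v)$. Two distinct maximizers with the same positive payoff have different shares. So every point of $N_i$ is a point of nondifferentiability of one of two convex functions, and $N_i$ is countable.

By part 1, two distinct active NEs give some operator $i$ two best responses, with positive payoff, to an endpoint of $I_j$. This means $c_i\in N_i$. ∎

## Appendix C: Proofs of Proposition 1 and Theorem 3

### A. Proof of Proposition 1

On the segment $\{p\in I_1\times I_2:p_1+p_2=s\}$ we have

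$$\phi=p_1-c_1-(s-c_1-c_2)F(s-2p_1).$$

This is continuous and strictly increasing in $p_1$. Balance requires $\phi\le0$ unless $p_1$ is minimal on the segment, and $\phi\ge0$ unless $p_1$ is maximal. Exactly one point qualifies. It is the zero of $\phi$ if there is one, and otherwise the end of the segment where $|\phi|$ is smaller.

Since $F$ is nondecreasing, $p_1'<p_1$ and $p_2\le p_2'$ imply $y'\ge y$. By Lemma 3 and symmetry, two distinct balanced pairs can neither be ordered oppositely in their two coordinates nor share an interior coordinate. The remaining claims follow. ∎

### B. Proof of Theorem 3

*Part 1.* By Lemma 2, an NE $p$ equals $\pi(s)$ for $s=p_1+p_2$, and then $0\in\Theta(s)$.

Conversely, let $p=\pi(s)$ and $0\in\Theta(s)$. Then for some real $\varepsilon$ we have $p_1-\varepsilon\in\mathcal B_1(p_2)$ and $p_2+\varepsilon\in\mathcal B_2(p_1)$. Suppose $\varepsilon>0$. Both brackets and both weights in (5) are nonnegative, so $\phi(p)\ge\varepsilon>0$. But $p_1>\underline p_1$ and $p_2<\overline p_2$, so balance gives $\phi(p)\le0$, a contradiction. By symmetry, $\varepsilon<0$ is also impossible. Thus $\varepsilon=0$ and $p$ is an NE.

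*Part 2.* Let $s<s'$, $\theta\in\Theta(s)$ and $\theta'\in\Theta(s')$. Write

$$\theta=(b_1-\pi_2(s))+(b_2-\pi_1(s)),$$

and similarly for $\theta'$. If $\pi_j(s)<\pi_j(s')$, the term of operator $i$ does not increase, by Lemma 1 and (3). If $\pi_j(s)=\pi_j(s')$, this price is an endpoint by Proposition 1. The best response to it is unique, by (3) and $c_i\notin N_i$, so the term is unchanged. Therefore $\theta'\le\theta$.

Moreover, $\theta$ and $\theta'$ are not both zero. Otherwise part 1 would give two NEs, both active by (3), contrary to Theorem 2.

Feasibility of best responses gives $\Theta(\underline s)\subset[0,\infty)$ and $\Theta(\overline s)\subset(-\infty,0]$. Let $s^*$ be the supremum of the $s$ for which $\Theta(s)$ has a nonnegative element. For $s>s^*$, all elements of $\Theta(s)$ are negative. For $s<s^*$, some $s'>s$ has an element $\theta'\ge0$, so all elements of $\Theta(s)$ are positive. These sign conditions determine $s^*$ uniquely. The statement about NEs now follows from part 1.

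*Part 3.* The payoffs and $\pi$ are continuous, so $\Theta$ has a compact graph. Hence $\Theta(s^*)$ contains a nonnegative element: take a limit from the left, or use the sign of $\Theta(\underline s)$ if $s^*=\underline s$. In the same way it contains a nonpositive element. Under the hypothesis $\Theta(s^*)$ is convex, so it contains $0$. ∎

## Appendix D: Proof of Theorem 4

Put $t=m_1+m_2>0$. By Lemma 2, $m_1=ty$ and $m_2=tz$. The number $x^*=m_2-m_1$ therefore satisfies

$$x^*=t(1-2y),\qquad y=F(\gamma+x^*). \tag{6}$$

*Part 1.* If $F(\gamma)=\frac12$, then (6) and monotonicity force $x^*=0$. Let $m=m_1=m_2$. For small $|\varepsilon|$, the two equilibrium conditions give

$$1-\frac{m}{2(m+\varepsilon)}\le F(\gamma+\varepsilon)\le\frac{m}{2(m-\varepsilon)}.$$

At $\varepsilon=0$, both bounds have value $\frac12$ and slope $1/(2m)$. Hence $F'(\gamma)=1/(2m)$.

*Part 2.* If $F(\gamma)<\frac12$, then (6) and monotonicity force $x^*>0$ and $y<\frac12$. It follows that $p=P(x^*)$ and $x^*\in X$.

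Take any $x\in X$. The coordinate $P_1$ is nondecreasing, and $P_2(x)=P_1(x)+\gamma+x$. So the price $p_1+\gamma+x$ lies between $p_2$ and $P_2(x)$, and it is feasible for operator 2. Its margin is $ty+x$. The equilibrium condition gives

$$(ty+x)\big(1-F(\gamma+x)\big)\le tz^2.$$

Write $x=t\xi$ and $a=1-2y>0$. Then

$$\Psi(x)\le t^2\xi^2\Big(\frac{2z^2}{y+\xi}-1\Big)=t^2a^3-t^2\,\frac{(\xi-a)^2(\xi+ay)}{y+\xi}.$$

The equality follows by expansion, using $2z^2-y=a(2-y)$. Since $x^*=ta$ and $\Psi(x^*)=t^2a^3$, we obtain $\Psi(x)<\Psi(x^*)$ whenever $x\ne x^*$. ∎

## Appendix E: Proofs of Theorem 5 and Corollary 1

### A. High price caps

**Lemma 4.** *Let $F$ be nondecreasing and nonconstant. Consider a sequence of games with bounded costs and floors, and with both caps equal to $K_n+O(1)$, where $K_n\to\infty$. If each game has an NE $p^n$, then $p^n/K_n\to0$, $F(-\infty)=0$ and $F(+\infty)=1$.*

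*Proof.* Let $\alpha=F(-\infty)$ and $\beta=F(+\infty)$, so that $\alpha<\beta$. Pass to any subsequence along which $p^n/K_n\to(a_1,a_2)\in[0,1]^2$. We consider the limits of the payoffs divided by $K_n$.

Suppose $a_1<a_2$. Operator 1 obtains $a_1\beta$ in the limit. The price $K_n(a_1+a_2)/2$ is eventually feasible and obtains $\beta(a_1+a_2)/2$, which is more. By symmetry $a_2<a_1$ is impossible too.

Suppose $a_1=a_2=a>0$. For $0<a'<a$, deviating to $a'K_n$ gives the two operators $a'\beta$ and $a'(1-\alpha)$ in the limit. Their equilibrium payoffs sum to $a$ in the limit. So $a\ge a'(1+\beta-\alpha)$, which fails for $a'$ near $a$.

Thus $p^n/K_n\to0$, and the equilibrium payoffs are $o(K_n)$. By charging its cap, operator 1 earns at least $\alpha K_n-O(1)$, and operator 2 earns at least $(1-\beta)K_n-O(1)$. Hence $\alpha=0$ and $\beta=1$. ∎

### B. Sufficiency in Theorem 5

Assume statement 3. The function $1/F$ is continuous and nonincreasing on $\{F>0\}$, and it is constant to the right of $J$. So it is convex on $\{F>0\}$. For $u>0$, the set of prices with $Q_1\ge u$ is

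$$\{p_1\in I_1:\ F(p_2-p_1)>0,\ \ p_1-c_1-u/F(p_2-p_1)\ge0\},$$

which is convex. For $u\le0$ the set is $I_1$. Thus $Q_1$ is quasi-concave in $p_1$, and likewise $Q_2$ in $p_2$.

A game with compact convex strategy sets and continuous payoffs, each quasi-concave in the player's own strategy, has a pure equilibrium (Debreu, Fan and Glicksberg; see [17]). This gives statement 1, which contains statement 2.

### C. Necessity in Theorem 5

Assume statement 2. If $F$ is constant, statement 3 is trivial. Otherwise Lemma 4 gives $F(-\infty)=0$ and $F(+\infty)=1$. We describe each game by its margins $m_i\in[0,K]$ and by $\gamma=c_2-c_1$, so that $\Delta=\gamma+m_2-m_1$.

Fix $\Delta_0\in J$. We show that, for all large $K$, some $\gamma$ has an interior NE with price difference $\Delta_0$.

*Step 1: large cost differences.* Choose $a<\Delta_0<b$ with $F(a)<\frac12$ and $F(b)>F(\Delta_0)$. Let $\gamma>\Delta_0+b-a$, and suppose an NE has $m_2<K$ and $\Delta\le\Delta_0$. Then

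$$m_1\ge m_2+\gamma-\Delta_0>m_2+b-a.$$

By Lemma 2, $y\ge m_1/(m_1+m_2)>\frac12$, and so $\Delta>a$. A cut of $b-a$ is feasible for operator 1 and gives it a share of at least $F(b)$. Therefore

$$(m_1-b+a)F(b)\le m_1F(\Delta_0).$$

This bounds $m_1$, and hence $\gamma$, independently of $K$.

Together with symmetry, this gives a number $\Gamma>0$, independent of $K$, with the following property. Every NE with both margins below $K$ has $\Delta>\Delta_0$ if $\gamma=\Gamma$, and $\Delta<\Delta_0$ if $\gamma=-\Gamma$.

*Step 2: connectedness.* By Lemma 4, for all large $K$, every NE with $|\gamma|\le\Gamma$ has both margins below $K/2$. Fix such a $K$.

Let $U_-$ be the set of $\gamma\in[-\Gamma,\Gamma]$ that have an NE with $\Delta\le\Delta_0$. Define $U_+$ in the same way with $\Delta\ge\Delta_0$. Both sets are closed, by compactness and continuity of the payoffs. They are nonempty by Step 1, and they cover $[-\Gamma,\Gamma]$ by statement 2. So they intersect. For some $\gamma$ there are thus NEs $p,p'$ with $\Delta\le\Delta_0\le\Delta'$.

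*Step 3: the two NEs coincide.* At an NE, an operator with a positive share has a positive margin, since otherwise a small rise would pay. We have $z>0$ and $y'>0$, so $m_2>0$ and $m_1'>0$.

Suppose $y=0$. Lemma 2 forces $m_1=0$, so $p_1<p_1'$. Also $\Delta<\Delta'$, because $F(\Delta)<F(\Delta')$. Lemma 1 for operator 2 then gives $z=0$, a contradiction. So $y>0$, and by symmetry $z'>0$.

All four margins are now positive and below $K$, so both NEs are interior. By Theorem 2 they coincide, and $\Delta=\Delta_0$.

*Step 4: convexity.* Let $x\in J$ with $x\ge\Delta_0-K/2$. The margin $m_1+\Delta_0-x$ is either negative or feasible for operator 1. In both cases $(m_1+\Delta_0-x)F(x)\le m_1F(\Delta_0)$, that is,

$$\frac1{F(x)}\ge\frac{m_1+\Delta_0-x}{m_1F(\Delta_0)}.$$

The right side is affine in $x$, and equality holds at $x=\Delta_0$. Given two points of $J$ on either side of $\Delta_0$, take $K$ large enough for this bound to apply at both. Then $1/F(\Delta_0)$ lies on or below the chord of $1/F$ between them. Since $\Delta_0$ was arbitrary, $1/F$ is convex on $J$. By symmetry, so is $1/(1-F)$. ∎

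### D. Proof of Corollary 1

Part 1 follows from Theorem 2 and (3).

For part 2, $F$ is nonconstant by (2). Operator $j$ always has a share of at least $1-k_i\mu_i/(2L\lambda)>0$. Lemma 4 therefore rules out NEs along any sequence of caps tending to infinity. The same argument proves part 3 when some $k_i\mu_i<2L\lambda$.

Otherwise $H$ is defined on all of $(0,1)$. At $y=(L+x_2)/(2L)$, its one-sided derivatives satisfy $H'_->H'_+>0$. So $F'$ jumps upward at $H(y)\in J$, and $(1/F)'=-F'/F^2$ jumps downward. Hence $1/F$ is not convex on $J$, and part 3 follows from Theorem 5. ∎

## Appendix F: Proof of Theorem 6

By Theorem 3, $\theta>0$ implies $s\le s^*$, $\theta<0$ implies $s\ge s^*$, and $\theta=0$ implies that $\pi(s)$ is the NE. So $[a,b]$ always contains $s^*$, and its length halves in each iteration. The error bound follows from $\|\pi(a)-\pi(s^*)\|_1=s^*-a$.

Suppose $p^*=\pi(s^*)$ is an NE. Then $\pi(a)\le p^*\le\pi(b)$ in both coordinates. By monotonicity of $F$,

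$$\max_xQ_i(x,\pi_j(a))\le\max_xQ_i(x,p_j^*)=Q_i(p_i^*,p_j^*)\le(\pi_i(b)-c_i)D_i(\pi_i(a),\pi_j(b)).$$

So (4) never holds.

Suppose no NE exists. Then $\theta$ is never zero. If the algorithm ran forever, $a$ and $b$ would tend to $s^*$. By continuity, the left side of (4) would tend to the best payoff of operator $i$ against $\pi_j(s^*)$, and the right side to its payoff at $\pi(s^*)$. Since $\pi(s^*)$ is not an NE, the first limit is strictly larger for some $i$. Hence (4) holds after finitely many iterations. ∎
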